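# The exceptional set of the variable-at-a-time random walk Metropolis algorithm

Claude

*Autonomous unpublished manuscript*

*Consider an irreducible random walk Metropolis sampler on $\mathbb R^d$ that updates one coordinate at a time. Its increment densities are symmetric, bounded, bounded below near the origin and of finite variance. Suppose the target density lies in the uniform Hölder class $C^s$, $s>0$. If $d\le 2s+3$, the sampler is Harris recurrent. If $d>2s+3$, the starting points from which it fails form a set of packing dimension at most $d-2s/(d-3)$. Both statements are sharp for fixed and random scans, and we prove versions for block updates.*

An irreducible Markov chain with stationary distribution $\pi$ obeys the law of large numbers from every starting point outside a $\pi$-null set $N$. Harris recurrence means that $N$ is empty. This holds for irreducible Metropolis–Hastings samplers that update all variables together [Tierney (1994), Corollary 2]. A sampler that updates one variable at a time has a way to fail: one variable may keep its initial value forever while the others move.

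Chan and Geyer (1994, Theorem 1) excluded this by assuming that the target is integrable on every coordinate slice and that every conditional sampler is irreducible. Roberts and Rosenthal (2006, Corollary 18) removed the second assumption for random scans. Their Theorem 16 asks instead that the samplers on coordinate hyperplanes be piecewise Harris recurrent. They also gave an unbounded density on $\mathbb R^2$ for which $N$ contains a half-line.

These results concern whether $N$ is empty. We ask how large it can be, a question that does not seem to have been considered. For random walk proposals the worst case is determined by the smoothness of the target and the sizes of the blocks being updated. Theorem 4 says when $N$ must be empty, Theorem 5 bounds its dimension otherwise, and Theorem 7 shows that neither can be improved. We make no integrability or recurrence assumption on the conditional samplers. In one of the examples a conditional sampler is transient and Theorem 4 still applies.

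**Samplers and traps.** Write $\mathbb R^d=\mathbb R^{d_1}\times\cdots\times\mathbb R^{d_m}$ and $x=(x_1,\dots,x_m)$. The variable-at-a-time case is $d_1=\dots=d_m=1$. Let $\pi$ have density proportional to an integrable Borel function $h\ge0$, and take $\{h>0\}$ as the state space. The update of block $i$ draws an increment $t$ from a density $q_i$ on $\mathbb R^{d_i}$ and proposes the point $x+t$ obtained by adding $t$ to $x_i$. The probability that the block moves is

$$a_i(x)=\int q_i(t)\min\Bigl(1,\frac{h(x+t)}{h(x)}\Bigr)\,dt. \tag{1}$$

Three assumptions are in force throughout.

(a) Each $q_i$ is symmetric, bounded, and bounded away from 0 on a cube $[-\varepsilon,\varepsilon]^{d_i}$, and $\int|t|^{2d_i}q_i(t)\,dt<\infty$.

(b) Each iteration independently draws a *word* $\omega$, a finite nonempty list of blocks, and updates those blocks in order. There are finitely many words, with probabilities $p_\omega>0$, and every block occurs in some word.

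(c) The chain is $\pi$-irreducible.

Centered normal and uniform increments satisfy (a). Fixed, random and random sequence scans satisfy (b). Condition (c) is automatic for positive continuous $h$, since a succession of small accepted moves can then reach any set of positive measure.

Let $N$ be the Borel set of starting points from which there is positive probability that some block never moves. Lemma 1 will show that this agrees with the description above.

Fix a nonempty proper subset $J$ of the blocks and a value $y$ for $x_J$. The remaining coordinates $z$ range over a *slice* $\mathbb R^k$, where $k=\sum_{i\notin J}d_i$. Put

$$g(z)=h(z,y),\qquad \mu(dz)=g(z)\,dz.$$

The measure $\mu$ may be infinite. For $i\notin J$, let $K_i$ be the transition operator of the update of block $i$ on the slice. For $i\in J$, let $K_i$ be multiplication by $1-a_i(z,y)$. Each $K_i$ is a sub-Markov kernel that is reversible with respect to $\mu$. It is therefore a contraction of $L^1(\mu)$ and a self-adjoint contraction of $L^2(\mu)$.

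Let $Q_\omega$ be the product of these operators along the word $\omega$, and let $Q=\sum_\omega p_\omega Q_\omega$. This is the kernel of the sampler killed on leaving the slice. The probability of never leaving is

$$u=\lim_{n\to\infty}Q^n1,\qquad\text{and}\qquad Qu=u. \tag{2}$$

We set $u=0$ where $g=0$, and call $(J,y)$ a *trap* if $\mu\{u>0\}>0$.

The following reduction is essentially that in the proof of Chan and Geyer's Theorem 1 [see also Roberts and Rosenthal (2006), Theorem 12].

LEMMA 1. *A state $x$ lies outside $N$ if and only if the chain started at $x$ almost surely visits each set of positive $\pi$-measure infinitely often. If $h$ is continuous and $x\in N$, then $(J,x_J)$ is a trap for some $J$.*

PROOF. Fix the first $n$ words and a pattern of acceptances and rejections. On that event the law of $X_n-x$ is dominated by the law of a sum of independent increments, one for each acceptance. So on the event that $J$ is exactly the set of blocks unmoved at time $n$, the law of $X_n$ is absolutely continuous on the slice through $x$. When $J$ is empty, it is absolutely continuous on $\mathbb R^d$.

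There is an absorbing set $H$ with $\pi(H)=1$ on which the chain is Harris recurrent [Meyn and Tweedie (1993), Theorem 9.1.5]. If $x\notin N$, absolute continuity gives $\Pr_x(X_n\in H)\to1$. If $x\in N$, the chain has positive probability of staying forever in a $\pi$-null set. This proves the first assertion.

For $x\in N$, choose a nonempty $J$ that is, with positive probability, exactly the set of blocks that never move. Continuity gives $a_i(x)>0$ for all $i$, so $J$ is proper. For some $n$, the Markov property shows that $u(X_n)$ has positive expectation on the event that $J$ is exactly the set of blocks unmoved at time $n$. Absolute continuity then gives $\mu\{u>0\}>0$. □

**An energy inequality.** Fix a slice, and write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu)$. The letters $c$ and $C$ denote positive constants. They may depend on the target, the sampler and the slice, but not on the parameters $r$ and $\lambda$ below or on the functions being estimated.

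A product of reversible updates need not be reversible. We can handle such products because the spectrum of a random walk Metropolis update stays away from $-1$. To see this we use the level set representation with which Rudolf and Ullrich (2013) studied positivity of Metropolis operators.

The characteristic function of $q_i$ is real and continuous, never equals $-1$, and vanishes at infinity. Hence it is at least $-\theta$, for some $\theta\in[0,1)$ independent of $i$. For $v\in L^2(\mu)$ put $v^\tau=v1_{\{g>\tau\}}$. For $i\notin J$, dropping the rejection term and using Plancherel's theorem gives

$$
\begin{aligned}
(v,K_iv)&\ge\iint \min\{g(z),g(z+t)\}\,q_i(t)\,v(z)v(z+t)\,dt\,dz\\
&=\int_0^\infty\!\!\iint q_i(t)\,v^\tau(z)v^\tau(z+t)\,dt\,dz\,d\tau\ \ge\ -\theta\|v\|^2 .
\end{aligned}
$$

For $i\in J$ the operator $K_i$ is nonnegative. By the spectral theorem, for every $i$,

$$\|v\|^2-\|K_iv\|^2\ \ge\ (1-\theta)\,(v,(I-K_i)v)\ \ge\ \tfrac12(1-\theta)\,\|(I-K_i)v\|^2. \tag{3}$$

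The function $u$ need not be square integrable, so we localize it with the weights

$$\varphi_r(z)=\prod_{j=1}^k\bigl(1+|z_j|/r\bigr)^{-1},\qquad r\ge1,$$

where the product is over scalar coordinates. They increase to 1 as $r\to\infty$, and $\int\varphi_r^2\,dz=(2r)^k$.

The next lemma is an analogue of Caccioppoli's inequality. For the related theory on manifolds, see Grigor'yan (1999). Adding up the losses of norm along a product of contractions is a device familiar from Halperin (1962). Kwon, Jones and Qin (2026) give related comparisons of scans for spectral gaps.

LEMMA 2. *If $h$ is bounded, then for every $i\in J$ and $r\ge1$,*

$$\int a_i\,u^2\varphi_r^2\,d\mu\le \frac{C}{r^2}\int u^2\varphi_r^2\,d\mu. \tag{4}$$

PROOF. Write $\varphi=\varphi_r$, which belongs to $L^2(\mu)$. We first show that for every block $i$ and every bounded $f$,

$$\|\varphi K_if\|^2+c\|\varphi(f-K_if)\|^2+c\,1_{\{i\in J\}}\int a_if^2\varphi^2\,d\mu\le(1+Cr^{-2})\|\varphi f\|^2. \tag{5}$$

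For $i\in J$ this follows from $(1-a)^2+\frac12a^2+\frac12a\le1$ for $0\le a\le1$.

Let $i\notin J$ and $K=K_i$. For an increment $t$ of block $i$, both $\varphi(z+t)/\varphi(z)$ and its reciprocal are at most $(1+|t|/r)^{d_i}$. Hence

$$|\varphi(z+t)-\varphi(z)|\le r^{-1}(1+|t|)^{d_i}\varphi(z).$$

Put $v=\varphi f$. By the moment condition in (a),

$$W:=\iint[\varphi(z)-\varphi(z')]^2f(z)^2\,K(z,dz')\,\mu(dz)\le Cr^{-2}\|v\|^2.$$

Now $\varphi Kf=Kv+R$, where $R(z)=\int[\varphi(z)-\varphi(z')]f(z')K(z,dz')$. Reversibility and Cauchy–Schwarz give $\|R\|^2\le W$ and

$$(v,R)=\tfrac12\iint[\varphi(z)-\varphi(z')]^2f(z)f(z')\,K(z,dz')\,\mu(dz)\le\tfrac12W.$$

Let $\Delta=\|v\|^2-\|Kv\|^2$, so that $\|(I-K)v\|^2\le C\Delta$ by (3). Then

$$\|\varphi Kf\|^2=\|v\|^2-\Delta+2(v,R)-2((I-K)v,R)+\|R\|^2\le\|v\|^2-\tfrac12\Delta+CW,$$

while

$$\|\varphi(f-Kf)\|^2=\|(I-K)v-R\|^2\le C(\Delta+W).$$

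Adding a small multiple of the second inequality to the first proves (5).

Next write $Q_\omega=L_l\cdots L_1$, where $L_n=K_{i_n}$. Put $u_0=u$ and $u_n=L_nu_{n-1}$, and define

$$D_\omega=\sum_{n=1}^l\|\varphi(u_n-u_{n-1})\|^2+\sum_{n:\,i_n\in J}\int a_{i_n}u_{n-1}^2\varphi^2\,d\mu.$$

By (5), $\|\varphi u_n\|\le C\|\varphi u\|$ for all $n\le l$. Summing (5) along the word therefore gives

$$\|\varphi Q_\omega u\|^2+cD_\omega\le(1+Cr^{-2})\|\varphi u\|^2.$$

By (2) and convexity, $\|\varphi u\|^2\le\sum_\omega p_\omega\|\varphi Q_\omega u\|^2$. It follows that $D_\omega\le Cr^{-2}\|\varphi u\|^2$ for every $\omega$. Given $i\in J$, choose a word and a position $n$ with $i_n=i$. Since $a_i\le1$,

$$\int a_iu^2\varphi^2\,d\mu\le2\int a_iu_{n-1}^2\varphi^2\,d\mu+2\|\varphi(u-u_{n-1})\|^2\le CD_\omega.\qquad\square$$

**Harris recurrence.** Write $s>0$ as $\ell+\sigma$, with $\ell$ a nonnegative integer and $0<\sigma\le1$. A function belongs to $C^s$ if its derivatives of orders $0,\dots,\ell$ are bounded and those of order $\ell$ satisfy a Hölder condition with exponent $\sigma$, uniformly over the whole space. Its $C^s$ norm is the largest of these bounds and Hölder constants. With this convention $C^1$ consists of the bounded Lipschitz functions.

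A function in $C^s$ cannot have a peak that is very narrow for its height.

LEMMA 3. *Let $G\ge0$ on $\mathbb R^n$ have $C^s$ norm at most $M$, and suppose $G(y)\ge\eta>0$. There is $c_0>0$, depending only on $n$ and $s$, such that*

$$\int_{|t|\le\delta}\min\{\eta,G(y+t)\}\,dt\ge c_0\,\eta\,\delta^n\qquad\text{for }0<\delta\le c_0(\eta/M)^{1/s}.$$

PROOF. Let $P$ be the Taylor polynomial of degree $\ell$ at $y$. Let $S\ge\eta$ be the maximum of $|P|$ on the ball of radius $\delta$ about $y$. By scaling and equivalence of norms on polynomials of degree at most $\ell$, the average of $|P|$ over the ball is at least $2c_1S$, where $c_1\in(0,\frac12]$ depends only on $n$ and $\ell$. Thus $|P|\ge c_1S$ on at least a fraction $c_1$ of the ball. On that part $G\ge|P|-CM\delta^s\ge c_1\eta/2$, provided $c_0$ is small enough. □

Suppose $h\in C^s$. Apply the lemma in the variables of block $i$, with $\eta=h(x)$ and $\delta=c\,h(x)^{1/s}$. Since $h$ is bounded, we can choose $c$ so that $\delta\le\varepsilon$ for all $x$. Then (1) gives

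$$a_i(x)\ge c\,h(x)^{d_i/s}. \tag{6}$$

Call block $i$ *vulnerable* if

$$d_i(d-d_i-2)>2s.$$

THEOREM 4. *Suppose $h\in C^s$. If $(J,y)$ is a trap whose slice has dimension $k$, then $d_i(k-2)>2s$ for every $i\in J$. Consequently the sampler is Harris recurrent if no block is vulnerable. In particular, the variable-at-a-time sampler is Harris recurrent if $d\le2s+3$.*

PROOF. We use the test function method of Mitidieri and Pohozaev (2001). Suppose that $(J,y)$ is a trap and $d_i(k-2)\le2s$ for some $i\in J$. With $\kappa=d_i/s$, this inequality says that $k\kappa/(1+\kappa)\le2$. Define

$$A(r)=\int g^{1+\kappa}u^2\varphi_r^2\,dz,$$

which is positive, finite and nondecreasing in $r$. By (4) and (6),

$$A(r)\le Cr^{-2}\int g\,u^2\varphi_r^2\,dz. \tag{7}$$

For any Borel set $B$, Hölder's inequality and $u\le1$ give

$$r^{-2}\int_B g\,u^2\varphi_r^2\,dz\le r^{-2}(2r)^{k\kappa/(1+\kappa)}\Bigl(\int_B g^{1+\kappa}u^2\varphi_r^2\,dz\Bigr)^{1/(1+\kappa)}. \tag{8}$$

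The factor in front is bounded for $r\ge1$. Taking $B=\mathbb R^k$ yields $A(r)\le CA(r)^{1/(1+\kappa)}$. So $A$ is bounded, and $\int g^{1+\kappa}u^2\,dz<\infty$ by monotone convergence.

Now split the integral in (7) at $|z|=\rho$, and use (8) on the outer part:

$$A(r)\le Cr^{-2}\mu\{|z|\le\rho\}+C\Bigl(\int_{|z|>\rho}g^{1+\kappa}u^2\,dz\Bigr)^{1/(1+\kappa)}.$$

The constants do not depend on $\rho$. Letting $r\to\infty$ and then $\rho\to\infty$ gives $\int g^{1+\kappa}u^2\,dz=0$, a contradiction.

Since $k\le d-d_i$, every block in $J$ is therefore vulnerable. If there is no vulnerable block, there is no trap, and $N$ is empty by Lemma 1. □

For the variable-at-a-time sampler, a bounded Lipschitz density thus suffices up to dimension 5, and a density in $C^2$ up to dimension 7. A density whose derivatives of every order are bounded gives Harris recurrence in all dimensions and for all choices of blocks.

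**The size of the exceptional set.** We use the following standard facts [Falconer (2003), Chapters 3 and 4]. For bounded $F\subset\mathbb R^n$, let $M(\delta)$ be the greatest number of disjoint balls of radius $\delta$ with centers in $F$. The upper box dimension of $F$ is

$$\limsup_{\delta\to0}\frac{\log M(\delta)}{\log(1/\delta)}.$$

If this is less than $n-\tau$, the $\delta$-neighborhood of $F$ has volume $O(\delta^\tau)$. The packing dimension $\dim_PF$ of an arbitrary set is the infimum of the numbers $\gamma$ such that $F$ is covered by countably many bounded sets of upper box dimension at most $\gamma$. It is at least the Hausdorff dimension $\dim_HF$. Finally, $\dim_HF\ge\gamma$ if some measure gives $F$ positive mass and gives each ball of radius $\delta\le1$ mass at most $C\delta^\gamma$.

THEOREM 5. *Suppose $h\in C^s$. For each $J$, the set $B_J$ of values $y$ such that $(J,y)$ is a trap is empty or satisfies*

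$$\dim_PB_J\le d-k-\frac{2s}{k-2}. \tag{9}$$

*If some block is vulnerable and $b$ is the smallest dimension of a vulnerable block, then*

$$\dim_PN\le d-\frac{2s}{d-b-2}. \tag{10}$$

PROOF. Suppose $B_J$ is nonempty. Then $k>2$ by Theorem 4. On $\mathbb R^{d-k}$ define

$$G_r(y)=\int h(z,y)\varphi_r(z)^2\,dz.$$

This function has $C^s$ norm at most $Cr^k$ and integral at most $\int h$.

If $y\in B_J$, the left side of (4) is positive and nondecreasing in $r$, and the right side is at most $Cr^{-2}G_r(y)$. Hence $B_J$ is covered by the sets

$$F_j=\{y: G_r(y)\ge r^2/j\text{ for all }r\ge1\},\qquad j=1,2,\dots.$$

Fix $j$, and apply Lemma 3 to $G_r$ with $\eta=r^2/j$ and $\delta=c\,r^{-(k-2)/s}$. The integral of $G_r$ over any ball of radius $\delta$ centered in $F_j$ is at least $c\,r^2\delta^{d-k}$. A disjoint family of such balls therefore has at most

$$Cr^{-2}\delta^{-(d-k)}=C\delta^{-(d-k)+2s/(k-2)}$$

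members, with constants depending on $j$. Every sufficiently small $\delta$ arises from some $r\ge1$. Thus $F_j$ is bounded, and if it is nonempty its upper box dimension is at most the right side of (9). This proves (9).

By Lemma 1, $N$ is contained in the union of the sets $\{x:x_J\in B_J\}$. Each nonempty one has packing dimension at most $d-2s/(k-2)$. By Theorem 4 its $J$ contains a vulnerable block, so $2<k\le d-b$. This proves (10). □

To show that these bounds are attained we need a way to produce traps. The following criterion requires no smoothness. Write $\langle z\rangle=(1+|z|^2)^{1/2}$.

LEMMA 6. *Let $J=\{i\}$ and $k=d-d_i$. Suppose that for some $y$ and some $0\le\beta<k-2$,*

$$h(z,y)\ge c\langle z\rangle^{-\beta}\qquad\text{for all }z\in\mathbb R^k. \tag{11}$$

*Then $(J,y)$ is a trap. Suppose also that every $q_j$ is positive everywhere, that $h$ is positive and continuous, and that $h(z,y')\to0$ as $|y'|\to\infty$ for each $z$. Then $u(z)>0$ for all $z$, so the whole slice lies in $N$.*

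PROOF. We first bound the quadratic form of $I-Q$ from below. Let $v\in L^2(\mu)$, write $Q_\omega=L_l\cdots L_1$, and put $v_0=v$ and $v_n=L_nv_{n-1}$. Then

$$2(v,(I-Q_\omega)v)\ge\|v\|^2-\|Q_\omega v\|^2=\sum_{n=1}^l\bigl(\|v_{n-1}\|^2-\|v_n\|^2\bigr).$$

By (3), a constant times this sum bounds each $(v_{n-1},(I-L_n)v_{n-1})$ and each $\|v-v_{n-1}\|^2$. Also,

$$(v,(I-L_n)v)\le2(v_{n-1},(I-L_n)v_{n-1})+4\|v-v_{n-1}\|^2.$$

Every block occurs in some word, so for each $j\ne i$,

$$\tfrac12\iint\min\{g(z),g(z+t)\}\,q_j(t)\,[v(z+t)-v(z)]^2\,dt\,dz=(v,(I-K_j)v)\le C\,(v,(I-Q)v).$$

Now use (11) and the lower bound on $q_j$. Split an increment in $[-\varepsilon,\varepsilon]^k$ into its blocks, noting that $\langle z\rangle$ changes by a bounded factor under bounded shifts. This gives

$$\int_{[-\varepsilon,\varepsilon]^k}\int[v(z+t)-v(z)]^2\langle z\rangle^{-\beta}\,dz\,dt\le C\,(v,(I-Q)v).$$

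Let $\psi$ be a smooth probability density supported in this cube, and let $V(z)=\int v(z+t)\psi(t)\,dt$. Then $\int V^2\langle z\rangle^{-\beta}dz<\infty$ and

$$\nabla V(z)=-\int[v(z+t)-v(z)]\nabla\psi(t)\,dt.$$

Hence $\int|\nabla V|^2\langle z\rangle^{-\beta}dz\le C\,(v,(I-Q)v)$.

We now follow the usual proof of Hardy's inequality. Since

$$\operatorname{div}\bigl(z\langle z\rangle^{-\beta-2}\bigr)\ge(k-\beta-2)\langle z\rangle^{-\beta-2},$$

integration by parts gives

$$(k-\beta-2)\int V^2\langle z\rangle^{-\beta-2}dz\le2\int|V|\,|\nabla V|\,\langle z\rangle^{-\beta-1}dz.$$

There is no boundary term, because the field $V^2z\langle z\rangle^{-\beta-2}$ and its divergence are both integrable. By Cauchy–Schwarz,

$$\int V^2\langle z\rangle^{-\beta-2}\,dz\le C\,(v,(I-Q)v). \tag{12}$$

Next let $e=1-Q1$, the probability of leaving the slice in one iteration. Only one block is being held fixed, so

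$$\int a_i\,d\mu\le\iint q_i(t)\,h(z,y+t)\,dt\,dz\le(\sup q_i)\int h<\infty.$$

In the identity

$$1-Q_\omega1=\sum_{n=1}^lL_l\cdots L_{n+1}(1-L_n1),$$

each function $1-L_n1$ is either 0 or $a_i$. Thus $e\in L^1(\mu)$, and $e\in L^2(\mu)$ because $0\le e\le1$.

For $\frac12\le\lambda<1$ take $v=\sum_{n\ge0}\lambda^nQ^ne$. This belongs to $L^2(\mu)$ and increases to $1-u$ as $\lambda\uparrow1$. Moreover,

$$\lambda\,(v,(I-Q)v)\le(v,(I-\lambda Q)v)=(v,e)\le\int e\,d\mu.$$

If $u=0$ almost everywhere, then $V\uparrow1$, and (12) gives $\int\langle z\rangle^{-\beta-2}dz<\infty$. This is false because $\beta+2<k$. So $(J,y)$ is a trap.

Under the additional assumptions, $a_i<1$ everywhere on the slice. Consider a finite succession of words containing every block, and the event that all proposals for block $i$ are rejected and all others accepted. From any $z$, the law of the endpoint on this event is equivalent to Lebesgue measure on the slice. Since $u=Q^nu$ for every $n$, it follows that $u(z)>0$. □

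For a vulnerable block $i$, put

$$\gamma_i=d_i-\frac{2s}{d-d_i-2}>0.$$

By (9), when $h\in C^s$ the values at which this block alone is trapped have packing dimension at most $\gamma_i$. The next theorem shows that they can include any prescribed set of smaller dimension.

THEOREM 7. *Let $s>0$, and suppose some block is vulnerable. For each vulnerable block $i$, let $F_i\subset\mathbb R^{d_i}$ be a countable union of sets of packing dimension less than $\gamma_i$. There is a positive, integrable, infinitely differentiable $h\in C^s$ such that, for all proposals and scans satisfying* (a) *and* (b):

(i) *$(\{i\},y)$ is a trap for every vulnerable $i$ and every $y\in F_i$;*

(ii) *$\dim_HN=\dim_PN=d-2s/(d-b-2)$, with $b$ as in Theorem 5;*

(iii) *if the proposal densities are positive everywhere, $N$ contains every $x$ with $x_i\in F_i$ for some vulnerable $i$.*

PROOF. First fix a vulnerable block $i$ and a bounded set $F\subset\mathbb R^{d_i}$ of upper box dimension less than $\gamma_i$. Put $k=d-d_i$. The $\delta$-neighborhood of $F$ has volume $O(\delta^\tau)$ for some $\tau>2s/(k-2)$. Since $(k-2)(1+\tau/s)>k$, we can choose $0<\beta<k-2$ and $s'>s$ with

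$$\beta(1+\tau/s')>k.$$

Let $\delta_n=2^{-n\beta/s'}$. Let $\eta_n$ be the indicator of the $\delta_n$-neighborhood of $F$, convolved with a standard mollifier supported in the ball of radius $\delta_n$. Then $\eta_n=1$ on $F$ and $\int\eta_n\le C\delta_n^\tau$. The derivatives of $\eta_n$ of order $j$ are $O(\delta_n^{-j})$.

Let $\chi_0,\chi_1,\dots$ be a smooth nonnegative dyadic partition of unity on $\mathbb R^k$. Here $\chi_0$ is supported in $|z|\le2$, the other $\chi_n$ are supported in $2^{n-1}\le|z|\le2^{n+1}$, and derivatives of each order are bounded uniformly in $n$. Define

$$h_F(z,y)=\sum_{n=0}^\infty2^{-n\beta}\chi_n(z)\,\eta_n(y).$$

The sum is locally finite, so $h_F$ is infinitely differentiable. Its $n$th term has $C^s$ norm at most

$$C2^{-n\beta}\delta_n^{-s}=C2^{-n\beta(1-s/s')}$$

and integral at most $C2^{n[k-\beta(1+\tau/s')]}$. Both bounds are summable, so $h_F$ is integrable and belongs to $C^s$. It satisfies (11) for every $y\in F$.

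Now take a vulnerable block $i_0$ of dimension $b$. Enlarge $F_{i_0}$ to include self-similar Cantor sets $\Gamma_1,\Gamma_2,\dots$ whose dimensions $\alpha_j$ increase strictly to $\gamma_{i_0}$. Products of $b$ copies of a central Cantor set will do. Each $\Gamma_j$ has upper box dimension $\alpha_j$ and carries a probability measure $\nu_j$ that gives balls of radius $\delta$ mass $O(\delta^{\alpha_j})$.

Cover each $F_i$ by countably many bounded sets of upper box dimension less than $\gamma_i$. List all the corresponding functions $h_F$ as $h_1,h_2,\dots$, and put

$$h(x)=e^{-|x|^2}+\sum_{n\ge1}\epsilon_nh_n(x).$$

Choose $\epsilon_n>0$ so small that the integral of $\epsilon_nh_n$, its $C^s$ norm, and its derivatives of order at most $n$ on $|x|\le n$ are all bounded by $2^{-n}$. Then $h$ is positive, integrable, infinitely differentiable and in $C^s$. Being uniformly continuous and integrable, it vanishes at infinity. Since $h\ge\epsilon_nh_n$, Lemma 6 gives (i) and (iii).

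By (i) and Fubini's theorem, $N$ has positive mass under the product of $\nu_j$ and Lebesgue measure on $\mathbb R^{d-b}$. This product gives balls of radius $\delta$ mass $O(\delta^{d-b+\alpha_j})$, so $\dim_HN\ge d-b+\alpha_j$. Letting $j\to\infty$ and using (10) proves (ii). □

Packing dimension cannot be replaced by Hausdorff dimension in the hypothesis on $F_i$. By (10), $N$ is covered by countably many sets of upper box dimension less than $d$, so it is of first category. In the variable-at-a-time case, (iii) therefore cannot hold when $F_i$ is the set of Liouville numbers, which is residual although its Hausdorff dimension is 0.

**Examples.** All samplers in this section update one variable at a time with centered normal increments.

Let $d>2s+3$, and take every $F_i$ in Theorem 7 to be the rationals. We obtain a smooth positive density in $C^s$ for which every point with a rational coordinate is in $N$. The sampler, run in exact arithmetic, then fails with positive probability from every starting point that can be written in floating point.

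A single trap is easy to write down. On $\mathbb R^5\times\mathbb R$ let

$$h(z,y)=\langle z\rangle^{-11/4}\exp\bigl(-y^2\langle z\rangle^{11/2}\bigr).$$

This function and its gradient are bounded. Integrating over $y$ leaves a multiple of $\langle z\rangle^{-11/2}$, which is integrable on $\mathbb R^5$. Since $11/4<5-2$, Lemma 6 puts the hyperplane $y=0$ in $N$. By Theorem 4, no bounded Lipschitz example exists in a lower dimension.

Traps also occur in ordinary statistical models. Consider the regression

$$Y_j=\alpha\exp(w_j^T\vartheta)+\epsilon_j,\qquad j=1,\dots,n,$$

with independent standard normal errors and a flat prior on $(\vartheta,\alpha)\in\mathbb R^k\times\mathbb R$. Suppose the covariate vectors $w_j$ sum to zero and span $\mathbb R^k$, so that $\max_jw_j^T\vartheta\ge c|\vartheta|$. The integral of the likelihood over $\alpha$ is at most

$$C\Bigl(\sum_je^{2w_j^T\vartheta}\Bigr)^{-1/2}\le Ce^{-c|\vartheta|},$$

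so the posterior is proper. On the hyperplane $\alpha=0$ it is constant. For $k\ge3$, Lemma 6 applies with $\beta=0$. Whatever the data, a sampler started with $\alpha=0$ has positive probability of keeping that value forever.

The last example shows that Theorem 4 does not come from recurrence of the conditional samplers. On $\mathbb R^4\times\mathbb R^3$ let

$$h(z,y)=\langle z\rangle^{-7/4}\exp\bigl(-|y|^2\langle z\rangle^{7/4}\bigr).$$

The marginal density of $z$ is proportional to $\langle z\rangle^{-35/8}$, which is integrable. The derivatives of $h$ up to order 2 are bounded and $d=7$, so the sampler is Harris recurrent.

Nevertheless the conditional sampler given $y=0$ is transient. Its kernel $\tilde Q$ is obtained by replacing $K_i$ by the identity for the three coordinates of $y$. Since $7/4<4-2$, the proof of (12) applies to $\tilde Q$. Let $f$ be the indicator of a ball and $v=\sum_n\lambda^n\tilde Q^nf\ge0$. For $\frac12\le\lambda<1$,

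$$(v,f)^2\le C\int V^2\langle z\rangle^{-15/4}dz\le C\,(v,(I-\tilde Q)v)\le C\,(v,f).$$

Hence $\sum_n(\tilde Q^nf,f)<\infty$ for every ball. From almost every starting point, the conditional sampler visits each bounded set only finitely often.

**Conclusion.** For irreducible random walk samplers satisfying (a) and (b), Harris recurrence holds for all targets in $C^s$ exactly when

$$2s\ge\max_i\,d_i(d-d_i-2).$$

Below this threshold, the largest possible Hausdorff or packing dimension of the exceptional set is $d-2s/(d-b-2)$. Neither answer depends on the scan or on the scale of the proposals. Both depend on the blocks. For $d>4$, single-variable updates need $s\ge(d-3)/2$, while two blocks of equal size need $s\ge d(d-4)/8$.

The smoothness that matters is uniform smoothness over the whole space, since the counterexamples are all infinitely differentiable.

We have not treated proposals that depend on the current state or violate the moment condition in (a). Nor have we determined which sets of packing dimension exactly $\gamma_i$ can be trapped, apart from the countable unions covered by Theorem 7.
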